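# Unimodality of Gibbs Posteriors under Noise and Optimality of the Wasserstein Loss for Bayesian Full Waveform Inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** A loss function for full-waveform inversion (FWI) should tolerate noise and be free of cycle skipping. We determine when both are possible, among all losses that are sums over traces. Suppose that $N$ traces have bounded signal-to-noise ratio $\rho$, that the wavelet has $p$ vanishing moments, and that uncertainty in the velocity moves the arrivals by $K$ wavelet lengths. We show that no such loss gives a reliably unimodal and correctly located Gibbs posterior unless $N(\rho^4/K+\rho^2/K^{2p+1})\to\infty$. This holds in heterogeneous media, with no regularity or moment condition on the loss. For single arrivals and an unknown velocity scale, the condition is also sufficient. In that setting, when the first term dominates, we find the exact minimax probability that the slope of a loss points away from the truth. The quadratic Wasserstein loss, with an explicit normalization and bias correction, attains it at every trial velocity. Every other optimal loss has asymptotically the same descent direction.

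## 1. Introduction

Full-waveform inversion estimates subsurface velocities by fitting simulated seismograms to recorded ones. Seismograms oscillate, so the least-squares loss has many local minima and the corresponding posterior has many modes. This is known as cycle skipping. Proposed remedies include low-pass filtering [2], envelope misfits [1] and optimal transport [5, 7, 14].

The quadratic Wasserstein loss was brought into Bayesian inversion by Motamed and Appelö [15]. Dunlop and Yang [4] studied its Gibbs posterior on function space and emphasized two advantages: stability under noise, and unimodality, which they illustrated by varying a constant velocity. They also observed that the loss does not seem to come from an explicit data model.

The two advantages have been analyzed separately, and they place conflicting demands on the normalization that turns a trace into a probability density. An affine normalization averages out noise but loses convexity in time shifts. A nonlinear one can restore convexity, but it rectifies the noise. Particular choices are studied in [6, 7, 17] and, recently, by Huerta and Motamed [11]. Stolk and Symes [18] characterize smooth objectives within a class of quadratic forms, for noise-free data. To our knowledge, there is no result on how much noise an arbitrary unimodal loss can tolerate, or on which loss is best.

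This paper makes three contributions.

First, we prove a noise threshold for every loss that is a sum over traces or gathers (Theorem 4.6). Reliable unimodality requires

$$
\mathcal I:=N\left(\frac{\rho^4}{K}+\frac{\rho^2}{K^{2p+1}}\right)\to\infty. \tag{1.1}
$$

For single arrivals, the first term is attained by a loss that uses the envelope and the second by one that uses the low frequencies (Corollary 5.7). No trace-by-trace loss improves on the order of these two mechanisms. By comparison, the global least-squares minimizer is accurate once $N\rho^2\gg\log K$. Theorem 5.8 gives the threshold exponent when $\rho^2$ is of order $\log K$.

Second, we prove that the Wasserstein loss is optimal, including the constant (Theorem 5.5). The normalization is a matched filter followed by $\kappa+e^{\rho z}$, or by $\kappa+\cosh(\rho z)$ for weak traces. For weak traces the posterior also has the best possible exponent in the probability of cycle skipping (Theorem 5.6).

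Third, we identify a data model behind the loss (Lemma 5.4). Under additive white noise, its *derivative* is asymptotically a log-likelihood ratio, namely that of "all arrivals are earlier than predicted" against "all arrivals are later".

The main tool is a general comparison theorem (Theorem 4.3). A sum of single-trace statistics performs no better, in the worst case, than it would if each trace came from an independently drawn medium. That tests between convex hulls can be built from such sums is classical [10, 12]. We need the converse, for arbitrary summands. The power $\rho^{-4}$ is familiar from noncoherent integration in radar [13], where the pulses lack a common phase. Here the data are fully coherent, and the loss of efficiency is caused by requiring unimodality. The related question of the smallest local variance attainable with a convex loss is treated in [9].

Section 2 collects background material and Section 3 defines the posteriors. Section 4 proves the lower bound, and Section 5 proves optimality. Section 6 concludes.

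## 2. Background

### 2.1. The Quadratic Wasserstein Distance and Data Normalization

For positive probability densities $f,g$ on an interval $T$, with distribution functions $F,G$,

$$
W_2(f,g)^2=\int_0^1|F^{-1}(v)-G^{-1}(v)|^2\,dv. \tag{2.1}
$$

As in [4], a signal $z$ is converted into the density $P_\sigma z=\sigma(z)/\int_T\sigma(z)$, where $\sigma>0$.

*Remark 2.1.* Lemma 4.2 of [4] asserts that $P_\sigma$ is Lipschitz in $\dot H^{-1}$ on bounded signals for every locally Lipschitz $\sigma$. This is false in that generality. Take $T=[0,2\pi]$, $\sigma(z)=1+z^2$ and $z_n=1_{[0,\pi]}\sin(2nt)$. Then $z_n\to0$ in $\dot H^{-1}$, but $\sigma(z_n)$ converges weakly to the nonconstant function $1+\frac12 1_{[0,\pi]}$. We do not use that lemma or the stability estimate derived from it.

### 2.2. Seismic Data under a Change of Velocity Scale

Consider $m\,\partial_t^2v-\Delta v=w(t)\delta_{\rm source}$ in a half-space, with zero initial data and a Neumann boundary condition. We measure time in wavelet lengths. We assume that $\|w\|_2=1$ and $w=W^{(p)}$, where $p\ge1$ and $W$ is smooth, supported in $[0,1]$, with $\int W\ne0$. Ricker-type wavelets have $p=2$.

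The autocorrelation

$$
R(s)=\int w(t)w(t-s)\,dt
$$

is even and supported in $[-1,1]$, with $|R|\le R(0)=1$ and $\int R=0$. For Theorem 5.6 and Corollary 5.7 we also assume that $R$ vanishes on no subinterval of $(-1,1)$.

Fix a medium $m_*$, possibly heterogeneous, and let

$$
m_\theta=n_\theta^2m_*,\qquad n_\theta=n_-+\theta(n_+-n_-),\qquad 0\le\theta\le1,
$$

where $0<n_-<n_+$. If $G$ is the impulse response of $m_*$ for a source–receiver pair, rescaling time shows that the trace in $m_\theta$ is exactly

$$
t\mapsto\int w(t-n_\theta s)\,G(ds). \tag{2.2}
$$

For a homogeneous three-dimensional half-space with surface receivers, $G$ is a single point mass. This is the three-dimensional analogue of the constant-velocity experiment in [4, §5.1].

### 2.3. Two Inequalities from Probability

Let $Q$ be the law of white noise $y$ over a Hilbert space, and put $L_g=\exp(\langle y,g\rangle-\|g\|^2/2)$. Then $\int L_gL_{g'}\,dQ=e^{\langle g,g'\rangle}$.

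**Theorem 2.2 (Nelson [16]).** *For $q\ge2$, the Ornstein–Uhlenbeck operator that sends each $L_{\sqrt{q-1}\,g}$ to $L_g$ is a contraction from $L^2(Q)$ to $L^q(Q)$.*

**Theorem 2.3 (Esseen [8]).** *There is an absolute constant $C$ such that independent real random variables $X_r$ with median zero satisfy*

$$
\sup_t\mathbb P\Big(t\le\sum_rX_r\le t+2\Big)\le C\Big(\sum_r\mathbb E\min(X_r^2,1)\Big)^{-1/2}.
$$

The usual statement has the symmetrized variables $X_r-X_r'$ on the right. The form above follows from $\mathbb P(|X_r|\ge s)\le2\mathbb P(|X_r-X_r'|\ge s)$.

## 3. The Bayesian Approach

### 3.1. The Data Model

The data consist of $N$ blocks

$$
y_r=\mathcal G_r(u)+\text{white noise},\qquad r=1,\dots,N, \tag{3.1}
$$

with independent noises of unit intensity. A block is a trace or a gather of traces, and $\mathcal G_r(u)$ lies in a separable Hilbert space. We write $P_u=\bigotimes_rP_{r,u}$ for the law of the data and $Q=\bigotimes_rQ_r$ for the law of the noise. The notation $Pf$ means $\int f\,dP$.

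For the family $m_\theta$, the true parameter is denoted by $\theta$ and a trial parameter by $x$. Both range over $\Theta=[1/K,1-1/K]$, with $K$ as in Assumptions 4.4 below.

### 3.2. Loss Functions and the Gibbs Posterior

A statistic is *additive* if it has the form $S=\sum_r\psi_r(y_r)$, with arbitrary real measurable $\psi_r$. A potential $V(x)=V(x;y)$ is additive if $V(x)$ is an additive statistic for each $x$. Its Gibbs posterior has density proportional to $e^{-V}$.

This covers $V=\beta\Phi-\log\pi_0$ for any inverse temperature $\beta$, any positive prior density $\pi_0$, and any loss $\Phi$ that compares the data block by block. In particular it covers all four losses of [4] with finitely many receivers, after any preprocessing of the individual traces.

We call the posterior *unimodal within $b$* if its density increases strictly up to a point within distance $b$ of $\theta$ and decreases strictly afterwards. The mode may be an endpoint. The probability of cycle skipping is

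$$
\operatorname{skip}_b(V)=\sup_{\theta\in\Theta}P_\theta(\text{the posterior is not unimodal within }b),
$$

with outer probability if necessary.

We also need a pointwise criterion. Put $A=\{\theta\in\Theta:\theta\le x-b\}$ and $B=\{\theta\in\Theta:\theta\ge x+b\}$. A slope $S$ computed at $x$ should be positive if $\theta\in A$ and negative if $\theta\in B$. Its error probability is

$$
\operatorname{err}_{x,b}(S)=\max\Big\{\sup_{\theta\in A}P_\theta(S\le0),\ \sup_{\theta\in B}P_\theta(S\ge0)\Big\}.
$$

Directly from the definitions,

$$
\operatorname{skip}_b(V)\ge\operatorname{err}_{1/2,\,2b}\big(V(\tfrac12+b)-V(\tfrac12-b)\big). \tag{3.2}
$$

## 4. A Noise Threshold for Unimodal Gibbs Posteriors

We first prove the comparison theorem for an arbitrary model space, and then apply it to FWI.

### 4.1. Notation, Assumptions and a Supporting Lemma

Let $\mu$ be a probability measure on a set $\mathcal U$ of models, and write $\|\cdot\|_\mu$ for the $L^2(\mu)$ norm. Define

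$$
\bar P_r=\int P_{r,u}\,\mu(du),\qquad \bar P=\bigotimes_r\bar P_r.
$$

Under $\bar P$, each block comes from its own independently drawn model. The following assumptions make sense for any measurable families $P_{r,u}$ and any probability measures $Q_r$.

**Assumptions 4.1.** There are $q\ge2$ and $\lambda>0$ such that, for all $r$ and all bounded measurable $f$,

$$
\|P_{r,u}f-Q_rf\|_\mu\le\sqrt\lambda\,\|f\|_{L^{q/(q-1)}(Q_r)}.
$$

**Lemma 4.2.** *In the model (3.1), suppose that $\|\mathcal G_r(u)\|\le\rho$ and $\|\langle g,\mathcal G_r(u)\rangle\|_\mu^2\le\varepsilon\rho^2\|g\|^2$ for all $g$. Then Assumptions 4.1 hold for every $q\ge2$, with $\lambda=\varepsilon(e^{(q-1)\rho^2}-1)$.*

*Proof.* By duality, $\|\int c\,\mathcal G_r\,d\mu\|^2\le\varepsilon\rho^2\|c\|_\mu^2$ for $c\in L^2(\mu)$. Apply this to $c\,\langle\mathcal G_r^{\otimes(k-1)},e\rangle$ and sum over $e$ in an orthonormal basis. This gives

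$$
\Big\|\int c\,\mathcal G_r^{\otimes k}\,d\mu\Big\|^2\le\varepsilon\rho^{2k}\|c\|_\mu^2,\qquad k\ge1. \tag{4.1}
$$

Theorem 2.2 now yields

$$
\Big\|\int c(u)(L_{\mathcal G_r(u)}-1)\,\mu(du)\Big\|_{L^q(Q_r)}^2
\le\sum_{k\ge1}\frac{(q-1)^k}{k!}\Big\|\int c\,\mathcal G_r^{\otimes k}d\mu\Big\|^2\le\lambda\|c\|_\mu^2.
$$

Since $dP_{r,u}/dQ_r=L_{\mathcal G_r(u)}$, the claim is the dual of this inequality. ∎

### 4.2. Comparison with Independently Drawn Models

**Theorem 4.3 (Comparison).** *For each $\delta>0$ there is $c_\delta>0$, depending only on $\delta$, with the following property. If Assumptions 4.1 hold and $\lambda N^{1/2+1/q}\le c_\delta$, then every additive statistic $S$ satisfies*

$$
\inf_{u\in\mathcal U}P_u(S>0)\le\bar P(S>0)+\delta.
$$

The measures $P_u$ and $\bar P$ may be nearly singular. The proof shows that the distribution functions of $S$ under them nevertheless differ, approximately, by a translation whose $\mu$-average is zero.

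*Proof.* Put $\eta=\sqrt\lambda N^{1/q}$. For $c_\delta\le1/4$ we have

$$
\eta\le\tfrac12,\qquad \eta^2(1+N\lambda)\le2c_\delta. \tag{4.2}
$$

*Step 1: one block.* If $0\le f\le1$, then

$$
\|f\|_{L^{q/(q-1)}(Q_r)}\le(Q_rf)^{1-1/q}\le N^{1/q}(Q_rf+1/N).
$$

Assumptions 4.1 therefore give $Q_rf+1/N\le2(\bar P_rf+1/N)$. Since $\bar P_rf$ is the $\mu$-mean of $P_{r,u}f$, they also give

$$
\|P_{r,u}f-\bar P_rf\|_\mu\le2\eta(\bar P_rf+1/N)\qquad(0\le f\le1), \tag{4.3}
$$

$$
\|P_{r,u}f-\bar P_rf\|_\mu^2\le\lambda Q_rf^2\le2\lambda(\bar P_rf^2+1/N)\qquad(|f|\le1). \tag{4.4}
$$

*Step 2: choice of scale.* Write $S=\sum_rX_r-t$, where $X_r$ is a function of $y_r$ with median zero under $\bar P_r$. Fix a large number $L$ and a large integer $k$. There are two cases.

- (a) If $\sum_r\bar P_r(X_r\ne0)\le L$, put $E_r=\{X_r\ne0\}$.
- (b) Otherwise, by continuity, we can multiply $S$ by a positive constant so that the numbers $v_r=\bar P_r\min(X_r^2,1)$ sum to $L$. Put $E_r=\{|X_r|\ge1\}$.

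In both cases $\sum_r\bar P_r(E_r)\le L$. Define

$$
D_r(u,s)=P_{r,u}(X_r>s)-\bar P_r(X_r>s).
$$

*Step 3: large values.* Using quantiles, partition $\mathbb R$ into at most $2k$ intervals $I_j$, each of which is a single point or satisfies $\bar P_r(E_r\cap\{X_r\in I_j\})\le\bar P_r(E_r)/k$. Put

$$
T_r(u)=\sum_j\big|(P_{r,u}-\bar P_r)(E_r\cap\{X_r\in I_j\})\big|.
$$

By (4.3), $\|\sum_rT_r\|_\mu\le2\eta(L+2k)$. A half-line is a union of intervals $I_j$ and part of at most one nondegenerate interval. Hence

$$
|D_r(u,s)|\le\bar P_r(E_r)/k+T_r(u) \tag{4.5}
$$

whenever $\{X_r>s\}$ or its complement is contained in $E_r$. This holds for all $s$ in case (a), and for $|s|\ge1$ in case (b).

In case (a), replacing the summands one at a time gives

$$
|P_u(S>0)-\bar P(S>0)|\le L/k+\sum_rT_r(u).
$$

For some $u$, the right side is at most $L/k+2\eta(L+2k)$. In Steps 4 and 5 we treat case (b).

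*Step 4: small values.* Let $f_r=\max(-1,\min(X_r,1))$, and define

$$
\Delta_r=P_{r,u}f_r-\bar P_rf_r=\int_{-1}^1D_r\,ds,\qquad
d_r=\int_{-1}^1|D_r|\,ds,\qquad e_r=\int_{-1}^1|sD_r|\,ds.
$$

By (4.3), $\|D_r(\cdot,s)\|_\mu\le2\eta(\bar P_r(|X_r|\ge|s|)+1/N)$. Therefore

$$
\|d_r\|_\mu\le4\eta(\sqrt{v_r}+1/N),\qquad \|e_r\|_\mu\le2\eta(v_r+1/N).
$$

The function $\mathcal R=\sum_r(T_r+e_r)+(\sum_rd_r^2)^{1/2}$ thus satisfies $\|\mathcal R\|_\mu\le C_{L,k}\eta$.

Let $\varphi$ be any translate of a fixed smooth nondecreasing function that rises from $0$ to $1$ over an interval of length one. We have $(P_{r,u}-\bar P_r)\varphi(X_r)=\int\varphi'D_r\,ds$. Splitting this integral at $|s|=1$ and using (4.5),

$$
|(P_{r,u}-\bar P_r)\varphi(X_r)-\varphi'(0)\Delta_r|\le\bar P_r(E_r)/k+T_r+Ce_r.
$$

Next, $|\varphi'(X_r)-\varphi'(0)|\le C|f_r|$ and $P_{r,u}|f_r|\le\sqrt{v_r}+d_r$. Taylor's formula gives

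$$
|P_{r,u}\varphi(X_r-\Delta_r)-P_{r,u}\varphi(X_r)+\varphi'(0)\Delta_r|\le Cd_r(\sqrt{v_r}+d_r).
$$

The terms $\varphi'(0)\Delta_r$ cancel when these two estimates are combined. Both are uniform over translates of $\varphi$, so we may again replace the summands one at a time. With $\Delta=\sum_r\Delta_r$, the result is

$$
|P_u\varphi(S-\Delta(u))-\bar P\varphi(S)|\le L/k+C_L\big(\mathcal R(u)+\mathcal R(u)^2\big). \tag{4.6}
$$

*Step 5: choice of the model.* We have $\int\Delta\,d\mu=0$, and (4.4) gives $\|\Delta\|_\mu^2\le2N\lambda(L+1)$. By Cantelli's inequality, $\mu(\Delta\le1)\ge(1+\|\Delta\|_\mu^2)^{-1}$. Using (4.2), we find a model $u$ with

$$
\Delta(u)\le1,\qquad \mathcal R(u)^2\le\|\mathcal R\|_\mu^2(1+\|\Delta\|_\mu^2)\le C_{L,k}\,c_\delta.
$$

Let $\varphi$ rise on $[-2,-1]$. Then $1_{S>0}\le\varphi(S-\Delta(u))$, so (4.6) and Theorem 2.3 imply

$$
P_u(S>0)\le\bar P(S>0)+CL^{-1/2}+L/k+C_{L,k}\sqrt{c_\delta}.
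$$

Choosing $L$, then $k$, and then $c_\delta$ completes both cases. ∎

### 4.3. Application to Full Waveform Inversion

From now on limits are taken as $K\to\infty$. The wavelet is fixed, while $N$, $\rho$, the medium and the loss may depend on $K$.

**Assumptions 4.4.** Each block $\mathcal G_r(\theta)$ consists of traces (2.2), viewed in $L^2(\mathbb R)$, whose impulse responses $G_{rj}$ are finite signed measures. Moreover:

- (i) the $G_{rj}$ are supported in $[s_0,\infty)$, and $K=s_0(n_+-n_-)$;
- (ii) $\sum_j\|G_{rj}\|_{\rm TV}^2\le\rho^2$ for each $r$, and $\rho$ is bounded.

Only the part of an impulse response that affects the recording window needs to be retained. Condition (i) says that the first arrival moves by at least $K$ wavelet lengths as $\theta$ varies. Multiple arrivals and coda are allowed.

Given probability densities $\chi_A,\chi_B$ supported in $A,B$, write $\bar P_A,\bar P_B$ for the corresponding measures $\bar P$.

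**Lemma 4.5.** *Let Assumptions 4.4 hold. For $\chi\in C_c^\infty(0,1)$,*

$$
\Big\|\int\mathcal G_r(\theta)\chi(\theta)\,d\theta\Big\|^2\le\|W\|_1^2\,\rho^2K^{-2p-1}\|\chi^{(p)}\|_2^2. \tag{4.7}
$$

*If $\mathcal I$, $\|\chi_A\|_\infty$ and $\|\chi_B\|_\infty$ stay bounded, then, uniformly over additive $S$,*

$$
2\operatorname{err}_{x,b}(S)\ge\bar P_A(S\le0)+\bar P_B(S\ge0)-o(1). \tag{4.8}
$$

*Proof.* First consider one arrival $w(\cdot-t_0-k\theta)$ with $k\ge K$. Its integral against $\chi$ is a translate of $W*\chi_k^{(p)}$, where $\chi_k=k^{-1}\chi(\cdot/k)$. This has norm at most $\|W\|_1k^{-p-1/2}\|\chi^{(p)}\|_2$. Young's inequality and $\|w\|_1\le1$ also give

$$
\int|\langle g,w(\cdot-t_0-k\theta)\rangle|^2\,d\theta\le\|g\|^2/K.
$$

Integrate against $|G_{rj}|$ using Minkowski's inequality, and then sum over $j$ using (ii). This proves (4.7). It also shows that Lemma 4.2 applies to $\chi_A$ and $\chi_B$ with $\varepsilon\le C/K$.

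Take $q=8p+4$. Then $\lambda\le C\rho^2/K$, and boundedness of $\mathcal I$ gives

$$
\lambda N^{1/2+1/q}\le\frac CK(N\rho^4)^{1/2-1/q}(N\rho^2)^{2/q}\le CK^{-1/2+(4p+1)/q}\to0.
$$

Apply Theorem 4.3 to $S$ on $A$ and to $-S$ on $B$. ∎

**Theorem 4.6 (Noise threshold).** *Let Assumptions 4.4 hold. Fix $x\in(0,1)$ and $0<b<\min(x,1-x)$. If $\mathcal I$ stays bounded, then, uniformly over additive $S$,*

$$
\operatorname{err}_{x,b}(S)\ge\tfrac12\Big(1-\sqrt{1-e^{-C\mathcal I}}\Big)-o(1).
$$

*The constant depends only on $w,x,b$ and the bound on $\rho$. For fixed $b<1/4$, a bound of the same form holds for $\operatorname{skip}_b(V)$, uniformly over additive potentials.*

*Proof.* Choose fixed smooth densities $\chi_A,\chi_B$ with compact supports in $(0,x-b)$ and $(x+b,1)$. For either density $\chi$, (4.1) and (4.7) give

$$
Q_r\Big(\frac{d\bar P_r}{dQ_r}-1\Big)^2=\sum_{k\ge1}\frac1{k!}\Big\|\int\mathcal G_r^{\otimes k}\chi\,d\theta\Big\|^2\le\frac{C\mathcal I}N.
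$$

The squared Hellinger distance between the $r$th factors of $\bar P_A$ and $\bar P_B$ is therefore $O(\mathcal I/N)$, which tends to zero. The Hellinger affinity of the products is then at least $e^{-C\mathcal I/2}$, so their total variation distance is at most $\sqrt{1-e^{-C\mathcal I}}$. Now use (4.8) and (3.2). ∎

*Remark 4.7.* The bound on $\operatorname{err}$ applies on every model space that contains the segment $\{m_\theta\}$. If $\mathcal I\to0$, the descent direction along this segment is, in the worst case, no better than a coin toss. Losses that compare gathers of $J$ traces, such as multidimensional transport distances, are included. Grouping replaces $(N,\rho^2)$ by $(N/J,J\rho^2)$, so it increases $\mathcal I$ by at most a factor $J$.

## 5. Optimality of the Wasserstein Loss

### 5.1. Assumptions and Supporting Lemmas

We now take each block to be one trace with a single arrival. For $\omega\in\{\exp,\cosh\}$, define

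$$
h_r^\omega(t)=\omega\big(\rho_r^2R(K_rt)\big)-1,\qquad a_r^\omega=\int h_r^\omega(t)\,dt,
$$

where $\rho_r$ and $K_r$ are as follows.

**Assumptions 5.1.** For a fixed constant $\Lambda$:

- (i) after a shift of each time origin, $\mathcal G_r(\theta)=\rho_rw(\cdot-K_r\theta)$, with $K\le K_r\le\Lambda K$;
- (ii) $\rho/\Lambda\le\rho_r\le\rho\le\Lambda$;
- (iii) $K^{2p}\rho^2\to\infty$, $\sum_ra_r^{\exp}\to\gamma$ and $\sum_ra_r^{\cosh}\to\gamma_c$, with $\gamma,\gamma_c\in(0,\infty)$.

Since $\int R=0$, both choices of $\omega$ give $a_r^\omega\asymp\rho^4/K$. Thus $N\asymp K/\rho^4$ and $\mathcal I$ is bounded. Also $a_r^{\exp}/a_r^{\cosh}=1+O(\rho^2)$, so $\gamma=\gamma_c$ if $\rho\to0$.

We use $\omega=\exp$ in the loss only when $\rho$ is bounded away from zero. We drop the superscript $\omega$ and write $\gamma_\omega=\lim\sum_ra_r$.

For $t\in[0,1]$, the filtered data and filtered synthetic traces are

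$$
z_r(t)=\langle y_r,w(\cdot-K_rt)\rangle,\qquad z_r^x(t)=\rho_rR(K_r(t-x)).
$$

Under $P_\theta$, the process $z_r$ is smooth and Gaussian, with mean $z_r^\theta$ and covariance $R(K_r(t-t'))$. Choose $\kappa\ge NK$ and set

$$
\sigma_r(z)=\kappa+\omega(\rho_rz),\qquad b_r=e^{\rho_r^2/2}.
$$

Our potential is

$$
V_*(x)=\frac12\sum_r\frac{\kappa^2}{b_ra_r}\,W_2(P_{\sigma_r}z_r^x,P_{\sigma_r}z_r)^2
+\frac12\Big(x-\frac12\Big)^2\sum_r(1-b_r^{-1})a_r. \tag{5.1}
$$

The first term is the Wasserstein loss of [4], applied to filtered traces with receiver weights. The second is a deterministic correction for the rectified noise. It is $O(\rho^2)$ in $C^2(\Theta)$ and may be omitted when $\rho\to0$.

To analyze (5.1), define

$$
Y_r=b_r^{-1}\omega(\rho_rz_r)-1,\qquad k_r=h_r/a_r,\qquad f_{r,x}(t)=\int k_r(s)1_{t<x+s}\,ds-x,
$$

$$
U(x)=\sum_r\Big[\int_0^1Y_rf_{r,x}\,dt+a_r\Big(x-\frac12\Big)\Big].
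$$

The kernel $k_r$ is even, has integral one and is supported in $[-1/K,1/K]$. It satisfies $|k_r|\le CK$ and $|k_r'|\le CK^2$.

The first lemma is a quantitative form of the $\dot H^{-1}$ linearization of $W_2$ used in [4].

**Lemma 5.2.** *With probability tending to one, under $Q$ and uniformly under the $P_\theta$,*

$$
\sup_\Theta|V_*'-U|\le CK^{-1/2},\qquad \sup_\Theta|V_*''-U'|\le CK^{1/2}.
$$

*Proof.* The number $NK$ is at most polynomial in $K$. Gaussian concentration on intervals of length $1/K$ and a union bound give $|z_r|+|z_r'|/K\le C\sqrt{\log K}$ for all $r,t$, with probability tending to one. On this event, $|Y_r|+|Y_r'|/K\le\Gamma:=K^{1/4}$ for large $K$.

Fix $r$ and omit it from $h,a,k,Y$. Put

$$
\epsilon=\frac1{\kappa+1},\qquad \tilde\epsilon=\frac{b_r}{\kappa+b_r},\qquad H(s)=\int_{-\infty}^sh,\qquad \bar Y=\int_0^1Y.
$$

The two normalized densities are proportional to $1+\epsilon h(\cdot-x)$ and $1+\tilde\epsilon Y$. The monotone transport map sends $x+s$ to the point $\tau=\tau(x,s)$ determined by

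$$
v:=\frac{x+s+\epsilon H(s)}{1+\epsilon a}=\frac{\tau+\tilde\epsilon\int_0^\tau Y}{1+\tilde\epsilon\bar Y}.
$$

Let $J(x)$ be half the squared Wasserstein distance. Differentiating (2.1) gives

$$
J'=\frac{\epsilon}{1+\epsilon a}\int h(s)(x+s-\tau)\,ds,\qquad
J''=\frac{\epsilon}{1+\epsilon a}\int h(s)(1-\partial_x\tau)\,ds.
$$

The equation for $\tau$ implies

$$
x+s-\tau=\tilde\epsilon\Big(\int_0^\tau Y-v\bar Y\Big)+\epsilon(va-H(s)),
$$

$$
1-\partial_x\tau=\tilde\epsilon(Y(\tau)-\bar Y)+\epsilon a+O(\Gamma^2/\kappa^2).
$$

Both $\tau$ and $v$ lie within $C\Gamma/\kappa$ of $x+s$. Replace them by $x+s$, and use $\|k\|_1\le C$, $\int sk(s)\,ds=0$ and $\int kH=a/2$. We obtain

$$
\frac{\kappa^2J'}{b_ra}=\int_0^1Yf_{r,x}+\frac a{b_r}\Big(x-\frac12\Big)+O(\Gamma^2/\kappa),
$$

$$
\frac{\kappa^2J''}{b_ra}=\int k(s)Y(x+s)\,ds-\bar Y+\frac a{b_r}+O(K\Gamma^2/\kappa).
$$

Sum over $r$ and add the correction in (5.1). The result follows because $N\Gamma^2/\kappa\le K^{-1/2}$. ∎

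**Lemma 5.3.** *Under $P_\theta$ we have $U(x)=M(x-\theta)+Z(x)$, where $Z$ is centered and*

$$
M(d)=\sum_ra_r\int_0^dk_r*k_r.
$$

*In particular, $M(d)=\frac12\operatorname{sgn}(d)\sum_ra_r$ for $|d|\ge2/K$. Along every sequence $\theta\in\Theta$, the process $Z$, extended by constants, converges in law in $C[0,1]$ to $\sqrt{\gamma_\omega}\,\mathcal B$, where $\mathcal B$ is a Brownian bridge. Moreover,*

$$
\sup_{x\in\Theta,\ |x-\theta|\le2/K}|Z'(x)|=O_P(\sqrt K).
$$

*Proof.* Gaussian integration gives $\mathbb E_\theta Y_r(t)=h_r(t-\theta)$, and hence the formula for the mean.

Let $\tilde Y_r=Y_r-\mathbb EY_r$. Under $P_\theta$ or $Q$, we have $\|\tilde Y_r(t)\|_{L^4}\le C\rho^2$. Divide $[0,1]$ into intervals of length $1/K$. The restrictions of $Y_r$ to the even intervals are independent, and so are those to the odd intervals. Independent centered variables satisfy $\|\sum\xi_j\|_{L^4}^2\le\sqrt3\sum\|\xi_j\|_{L^4}^2$. It follows that, for deterministic functions $g_r$,

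$$
\Big\|\sum_r\int_0^1\tilde Y_rg_r\Big\|_{L^4}^2\le C\sum_ra_r\|g_r\|_2^2. \tag{5.2}
$$

Since $\|f_{r,x}-f_{r,x'}\|_2^2\le C|x-x'|$, we get $\mathbb E|Z(x)-Z(x')|^4\le C|x-x'|^2$, which proves tightness. Applied to one summand, (5.2) also gives Lyapunov's condition, because $\sum_ra_r^2\to0$.

The covariance of $Y_r(t)$ and $Y_r(t')$ is $O(\rho^4)$ and vanishes for $|t-t'|\ge1/K$. It equals $h_r(t-t')$ unless $t$ or $t'$ is within $1/K$ of $\theta$. The function $f_{r,x}$ is bounded and equals $1_{t<x}-x$ for $|t-x|>1/K$. Hence

$$
\operatorname{Cov}(Z(x),Z(x'))=\sum_ra_r\big(\min(x,x')-xx'+O(1/K)\big),
$$

which identifies the limit.

Finally, $\partial_xf_{r,x}=k_r(\cdot-x)-1$, so (5.2) gives $\mathbb E|Z'(x)|\le CK^{1/2}$ and $\mathbb E|Z''(x)|\le CK^{3/2}$. Integrating over an interval of length $4/K$ proves the last claim. ∎

Now fix $x\in(0,1)$ and let $2/K\le b\to0$. Choose $b'\ge b$ tending to zero so slowly that $(b'K)^{2p}\rho^2\to\infty$. Let $\chi_A,\chi_B$ be the uniform densities on $[2b',x-2b']$ and $[x+2b',1-2b']$, mollified at radius $b'$. They are bounded and supported in $A$ and $B$, and their $p$th derivatives are $O(b'^{-p})$. Put

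$$
\mathcal L_A=\frac{d\bar P_A}{dQ},\qquad \mathcal L_B=\frac{d\bar P_B}{dQ},\qquad \ell=\log\frac{\mathcal L_A}{\mathcal L_B}.
$$

**Lemma 5.4 (The slope as a likelihood ratio).** *Under $Q$, the densities $\mathcal L_A,\mathcal L_B$ are bounded in $L^2$. They converge in law to independent lognormal variables of mean one, whose logarithms have variances $\gamma/x$ and $\gamma/(1-x)$. If $\omega=\exp$, or if $\omega=\cosh$ and $\rho\to0$, then under $Q$*

$$
V_*'(x)=x(1-x)\,\ell+o_P(1). \tag{5.3}
$$

*Proof.* Write $\mathcal L_A=\prod_r(1+\alpha_r^A)$, where $\alpha_r^A=\int(b_r^{-1}e^{\rho_rz_r}-1)\chi_A$. These variables are independent and centered, and

$$
Q(\alpha_r^A)^2=\iint\big(e^{\rho_r^2R(K_r(t-t'))}-1\big)\chi_A(t)\chi_A(t')\,dt\,dt'.
$$

By (4.7), the term linear in $R$ contributes $O(\rho^2K^{-2p-1}b'^{-2p})=o(\rho^4/K)$. The remaining kernel is nonnegative, is supported in $|t-t'|\le1/K$, and has integral $a_r^{\exp}$. Since $\chi_A\to1_{[0,x]}/x$ in $L^2$,

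$$
Q(\alpha_r^A)^2=a_r^{\exp}(1/x+o(1))
$$

uniformly in $r$. This gives the $L^2$ bound.

Theorem 2.2 and the same calculation with $3\rho_r^2$ give $Q(\alpha_r^A)^4\le Ca_r^2$. Consequently $\sum_r\alpha_r^A$ converges in law to $N(0,\gamma/x)$, while $\max_r|\alpha_r^A|\to0$ and $\sum_r(\alpha_r^A)^2\to\gamma/x$ in probability. Thus

$$
\log\mathcal L_A=\sum_r\alpha_r^A-\frac\gamma{2x}+o_P(1).
$$

The same holds for $B$ with $1-x$ in place of $x$. The two densities are independent because the supports of $\chi_A,\chi_B$ are more than $1/K$ apart. Subtracting,

$$
x(1-x)\ell=\sum_r\int(b_r^{-1}e^{\rho_rz_r}-1)\,g\,dt+\gamma\Big(x-\frac12\Big)+o_P(1),
$$

where $g=x(1-x)(\chi_A-\chi_B)$.

If $\omega=\exp$, the factor multiplying $g$ is $Y_r$. If $\omega=\cosh$, it differs from $Y_r$ by $b_r^{-1}\sinh(\rho_rz_r)$. This process is centered, with covariance $\sinh(\rho_r^2R)=\rho_r^2R+O(\rho^6|R|)$. By (4.7), its integral against $g$ has variance $o(\rho^4/K)$ when $\rho\to0$, so its total contribution is $o_P(1)$.

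Finally, $\max_r\|g-f_{r,x}\|_2\to0$. Equation (5.3) follows from (5.2) and Lemma 5.2. ∎

### 5.2. Optimality and Unimodality

Let $\Psi(z)=\mathbb P(N(0,1)>z)$, and define

$$
\mathcal E(x)=\Psi\left(\frac12\sqrt{\frac{\gamma}{x(1-x)}}\right).
$$

**Theorem 5.5 (Optimality).** *Let Assumptions 5.1 hold, fix $x\in(0,1)$, and let $2/K\le b\to0$.*

*(a) Every sequence of additive statistics satisfies $\liminf\operatorname{err}_{x,b}(S)\ge\mathcal E(x)$.*

*Suppose further that $\rho$ is bounded away from zero and $\omega=\exp$, or that $\rho\to0$ and $\omega=\cosh$.*

*(b) The Wasserstein potential attains the bound: $\operatorname{err}_{x,b}(V_*'(x))\to\mathcal E(x)$.*

*(c) If $S$ is additive and $\operatorname{err}_{x,b}(S)\to\mathcal E(x)$, then $\operatorname{sgn}S=\operatorname{sgn}V_*'(x)$ with probability tending to one under $Q$, $\bar P_A$ and $\bar P_B$.*

*Proof.* By (4.8) and a pointwise comparison,

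$$
\begin{aligned}
2\operatorname{err}_{x,b}(S)&\ge Q\big(\mathcal L_A1_{S\le0}+\mathcal L_B1_{S\ge0}\big)-o(1)\\
&\ge Q\min(\mathcal L_A,\mathcal L_B)+Q\big(|\mathcal L_A-\mathcal L_B|\,1_{\operatorname{sgn}S\ne\operatorname{sgn}\ell}\big)-o(1).
\end{aligned} \tag{5.4}
$$

The limits in Lemma 5.4 are the likelihood ratios of two orthogonal shifts of a standard Gaussian. The squared distance between these shifts is $\gamma/x+\gamma/(1-x)=\gamma/(x(1-x))$. By uniform integrability, $Q\min(\mathcal L_A,\mathcal L_B)\to2\mathcal E(x)$. This proves (a).

By Lemmas 5.2 and 5.3, along every sequence $\theta\in A$ the slope $V_*'(x)$ converges in law to $N(\gamma/2,\gamma x(1-x))$. Along every sequence in $B$ the limit has the opposite mean. This proves (b).

Under the hypothesis of (c), the last expectation in (5.4) tends to zero. The limit laws of $\mathcal L_A-\mathcal L_B$ and $\ell$ have no atom at zero. Hence $Q(\operatorname{sgn}S\ne\operatorname{sgn}\ell)\to0$, and (5.3) proves (c) under $Q$. The $L^2$ bounds on the densities transfer it to $\bar P_A$ and $\bar P_B$. ∎

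The next result controls the whole posterior, including side lobes close to the truth.

**Theorem 5.6 (Unimodality).** *Let Assumptions 5.1 hold and let $2/K\le b\to0$. Every sequence of additive potentials satisfies*

$$
\liminf\operatorname{skip}_b(V)\ge\Psi(\sqrt\gamma).
$$

*With $\omega=\cosh$ and any inverse temperature $\beta>0$,*

$$
\limsup\operatorname{skip}_{2/K}(\beta V_*)\le2e^{-\gamma_c/2}.
$$

*If $\rho\to0$, both bounds are $\exp(-\gamma/2+O(\log\gamma))$ for large $\gamma$.*

*Proof.* The lower bound follows from (3.2) and Theorem 5.5(a) at $x=1/2$.

For $\omega=\cosh$ we have $k_r(t)\asymp KR(K_rt)^2$. Hence $k_r*k_r(d)\asymp K\phi(K_rd)$, where $\phi=R^2*R^2$. By the assumption on the zeros of $R$, the continuous function $\phi$ is positive on $(-2,2)$, and it vanishes elsewhere. For each $\delta>0$ we therefore have $\int_{|s|}^\infty\phi\le\delta+C_\delta\phi(s)$ for all $s$. This gives

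$$
\frac12\sum_ra_r-|M(d)|\le C\delta+C_\delta'\,M'(d)/K. \tag{5.5}
$$

Fix a small $\eta>0$. Suppose that $\sup|Z|<\gamma_c/2-\eta$ and that the estimates of Lemma 5.2 hold. For large $K$, the slope $V_*'(x)$ then has the sign of $x-\theta$ whenever $|x-\theta|\ge2/K$.

At a zero $x$ of $V_*'$, the left side of (5.5) with $d=x-\theta$ is at least $\eta/2$. Taking $\delta$ small gives $M'(x-\theta)\ge c_\eta K$. By Lemmas 5.2 and 5.3, $V_*''(x)=M'(x-\theta)+O_P(\sqrt K)$ uniformly for $|x-\theta|\le2/K$. Outside an event of vanishing probability, $V_*''$ is thus positive at every zero of $V_*'$. There is then at most one zero, and the posterior is unimodal within $2/K$.

Consequently,

$$
\limsup\operatorname{skip}_{2/K}(\beta V_*)\le\mathbb P\big(\sqrt{\gamma_c}\sup|\mathcal B|\ge\gamma_c/2-\eta\big).
$$

Use $\mathbb P(\sup|\mathcal B|\ge z)\le2e^{-2z^2}$ and let $\eta\to0$. ∎

### 5.3. The Threshold at Other Noise Levels

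**Corollary 5.7.** *Let Assumptions 5.1(i)–(ii) hold and fix $0<b<1/4$. The infimum of $\operatorname{skip}_b(V)$ over additive potentials tends to zero if and only if $\mathcal I\to\infty$.*

*Proof.* Necessity is Theorem 4.6. For sufficiency we may pass to subsequences, and there are two cases.

If $K^{2p}\rho^2\to\infty$, then $N\rho^4/K\to\infty$. By discarding traces, we can apply Theorem 5.6 with an arbitrarily large $\gamma_c$.

If $K^{2p}\rho^2$ is bounded, then $N\rho^2/K^{2p+1}\to\infty$. The statistic $\langle y_r,t^{p+1}1_{[0,K_r+1]}\rangle$ has variance $O(K^{2p+3})$ and mean $\rho_r(c_1K_r\theta+c_2)$, where $c_1=(p+1)\int t^pw\ne0$. It gives an unbiased estimator $\hat\theta_r$ of variance $O(K^{2p+1}/\rho^2)$. The potential $\sum_r(x-\hat\theta_r)^2$ is additive and strictly convex, and its minimizer is uniformly consistent by Chebyshev's inequality. ∎

The data identify $\theta$ far below this threshold. Up to a constant, the least-squares loss is $-\sum_r\rho_rz_r(x)$. Its mean is $-\sum_r\rho_r^2$ at $\theta$ and zero for $|x-\theta|\ge1/K$. Its fluctuations are uniformly $O_P(\sqrt{N\rho^2\log K})$. Its global minimizer is therefore within $1/K$ of $\theta$, with high probability, once $N\rho^2\gg\log K$. At fixed $\rho$, identification needs at most about $\log K$ traces, while unimodality needs about $K$.

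The same argument shows that one trace suffices when $\rho^2\gg\log K$. We finish with the transition range. The truncation below is the one used in sparse detection problems such as [3].

**Theorem 5.8 (Strong traces).** *Let Assumption 5.1(i) hold with $\rho_r^2=\rho^2=2\zeta\log K$, where $0<\zeta<1$. Let $N=K^{\nu+o(1)}$, fix $0<b<1/4$, and put*

$$
\nu_*=\begin{cases}1-2\zeta,&\zeta\le1/3,\\ (1-\zeta)^2/(4\zeta),&\zeta\ge1/3.\end{cases}
$$

*If $\nu<\nu_*$, every sequence of additive potentials has $\liminf\operatorname{skip}_b(V)\ge1/2$. If $\nu>\nu_*$, some sequence has $\operatorname{skip}_b(V)\to0$.*

*Proof.* Put $j=\min\{2,(1+\zeta)/(2\zeta)\}$. Then

$$
\nu_*=1-2\zeta+\zeta(2-j)^2=1-\zeta j^2+2\zeta(j-1)^2\ge\zeta(j-1)^2,
$$

with equality in the last step if $\zeta\ge1/3$. For fixed $t\ge0$, $\Psi(t\rho)=K^{-\zeta t^2+o(1)}$.

Suppose that $\nu<\nu_*$. If $\zeta>1/3$, condition each $P_{r,\theta}$ on $z_r(\theta)\le j\rho$. This changes $P_\theta$ by at most $N\Psi((j-1)\rho)=o(1)$ in total variation. The new density with respect to $Q_r$ has second moment at most $4e^{\rho^2}\Psi((2-j)\rho)\le4K^{1-\nu_*}$. If $\zeta\le1/3$, we do not condition, and the second moment is $e^{\rho^2}=K^{1-\nu_*}$.

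In either case the density depends only on $z_r(\theta)$, so densities with $|\theta-\theta'|\ge1/K$ are independent under $Q_r$. Schur's test and duality give Assumptions 4.1 with $q=2$ and $\lambda=CK^{-\nu_*}$, for any $\mu$ with bounded density. Since $N\lambda\to0$, Theorem 4.3 applies. Also $Q_r(d\bar P_r/dQ_r-1)^2\le\lambda$, so $\bar P$ approaches $Q$ in total variation. Apply these facts on the two sides of $x=1/2$ and use (3.2).

Suppose that $\nu>\nu_*$. Let $I_r(t)=1_{|z_r(t)|>j\rho}-2\Psi(j\rho)$. Then $\mathbb E_\theta I_r(t)=g_r(t-\theta)$, where $g_r$ is even, nonnegative and supported in $[-1/K,1/K]$. Continuity of $R$ at zero gives $\int g_r\ge K^{-1-\zeta(j-1)^2-o(1)}$. The estimator

$$
\hat\theta_r=\int_0^1tI_r(t)\,dt\Big/\int g_r
$$

is unbiased. By the finite range of dependence, the variance of its numerator is at most

$$
\frac2K\int_0^1P_\theta(|z_r(t)|>j\rho)\,dt\le C\big(K^{-1-\zeta j^2}+K^{-2-\zeta(j-1)^2}\big).
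$$

Thus $\operatorname{Var}\hat\theta_r\le K^{\nu_*+o(1)}$, and $V=\sum_r(x-\hat\theta_r)^2$ has the required property. ∎

## 6. Conclusion

For losses that compare the data trace by trace, unimodality of the Gibbs posterior requires many more data than identification of the velocity. We have determined how many, and shown that a suitably normalized Wasserstein loss attains the exact limit in the envelope-dominated regime. Its slope is asymptotically the likelihood ratio test between early and late arrivals.

The lower bound applies to heterogeneous media and to any model space containing a change of velocity scale. The matching upper bounds concern one unknown parameter and single arrivals with known amplitudes in white noise. They do not assert unimodality on function space. The optimal normalization uses a large additive constant, so the transport distance operates near its $\dot H^{-1}$ linearization, and it is the nonlinear normalization that carries the envelope information.
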